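# First-order ANIL provably needs quadratically many tasks to unlearn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given infinitely many tasks, first-order ANIL turns an overparametrized linear two-layer network into an exactly low-rank one: it *unlearns* the directions that no task uses. This work shows how much of that result survives with $N$ tasks in dimension $d$. On a stream of tasks, we prove that a constant fraction of the squared singular values of the hidden layer stay above order $\sqrt{d/N}$, unless they were initialized below it. The bound is non-asymptotic and allows adaptive step sizes, batch sizes and stopping times. At full width, with a $k$-dimensional shared structure and $m$ shots, one-step adaptation then needs $\Omega(d^2/k)$ tasks and ridge finetuning needs $\Omega(d^3/m^2)$. For a fixed training set and a zero head, we find the residual exactly as $N\to\infty$. It solves a Riccati equation driven by a Ginibre matrix. About half of the irrelevant directions are never unlearned, and weight decay removes them at a sharp threshold.

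## 1 Introduction

Meta-learning uses previous tasks to learn a new one from few samples. ANIL (Raghu et al., 2020) adapts only the last layer to each task, and its first-order version, FO-ANIL, also drops second derivatives. The standard model for studying it consists of linear regressions whose parameters share a $k$-dimensional subspace of $\mathbb R^d$.

Collins et al. (2022) showed that a suitably initialized network of width $k$ recovers this subspace from a number of tasks nearly linear in $d$. Yüksel, Boursier and Flammarion (2024) removed the need to know $k$. With infinitely many tasks and any width $k'\ge k$, FO-ANIL drives the hidden layer to zero on the orthogonal complement of the subspace, so its limiting risk does not depend on $k'$. They left finitely many tasks open, and observed in simulations a residual on the complement whose size they did not determine. We ask:

> *Is overparametrization still free when the number of tasks is finite?*

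It is not. The force that shrinks an irrelevant direction vanishes together with that direction, whereas sampling noise multiplies the hidden layer and expands it. The two balance at scale $\sqrt{d/N}$, in a number of directions proportional to the width.

**Contributions.** Section 2 recalls the model. Theorem 1 is a lower bound for FO-ANIL on a stream of tasks, and Proposition 1 converts it into an additional risk of order $k'd/(mN)$. Theorem 2 gives the exact limit of full-batch training on a fixed set of tasks, where the additional risk has order $d^2/(mN)$ at width $d$ and $O(kd/(mN))$ at width $k$. Section 4 discusses earlier work and limitations. All proofs are in the appendices.

## 2 Problem setting

The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathrm{Sym}(M)=(M+M^\top)/2$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

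### 2.1 Data distribution

We use the Gaussian case of the model of Yüksel et al., with an even split of the samples. Let $(B_\star,B_{\star,\perp})$ be an orthogonal matrix with $B_\star\in\mathbb R^{d\times k}$ and $k<d$.

**Assumption 1.** Tasks are i.i.d. Task $i$ has parameter $\theta_i\sim\mathcal N(0,S)$, where $S=sB_\star B_\star^\top$ and $s>0$. It has two sets $(X_i^{\rm in},y_i^{\rm in})$ and $(X_i^{\rm out},y_i^{\rm out})$ of $m$ samples each, with $y=X\theta_i+z$. The entries of $X$ are independent $\mathcal N(0,1)$, and those of $z$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

Write
$$\bar\sigma^2=ks+\sigma^2,\qquad \gamma=\bar\sigma^2/m,\qquad G=(1+1/m)S+\gamma I .$$
For fixed $v$, the vector $X^\top(Xv+z)/m$ has mean $v$ and second moment
$$(1+1/m)vv^\top+(\|v\|^2+\sigma^2)I/m. \tag{1}$$

### 2.2 FO-ANIL algorithm

The network is $x\mapsto x^\top Bw$ with $B\in\mathbb R^{d\times k'}$ and $k\le k'\le d$. On task $i$, FO-ANIL computes
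$$g_i=\tfrac1m X_i^{{\rm in}\top}(y_i^{\rm in}-X_i^{\rm in}Bw),\qquad w_i=w+\alpha B^\top g_i,\qquad \xi_i=\tfrac1m X_i^{{\rm out}\top}(y_i^{\rm out}-X_i^{\rm out}Bw_i).$$
With a batch of $n$ tasks and outer step size $\beta$, the update is
$$B^+=B+\frac\beta n\sum_i\xi_iw_i^\top,\qquad w^+=w+\frac\beta n\sum_iB^\top\xi_i. \tag{2}$$
The *zero head* version keeps $w=0$, which is optimal because the tasks are centered. Started from $w_0=0$, update (2) does this by itself if there are infinitely many tasks, or if each task is used with both signs of its labels.

Set $\eta=\alpha\beta$, $P=\alpha BB^\top$ and $P^\perp=B_{\star,\perp}^\top PB_{\star,\perp}$. Let $p_1(B)\ge p_2(B)\ge\cdots$ be the eigenvalues of $P$. The error after adaptation is $e_i=\theta_i-Bw_i$, and the risk on a fresh task is $\mathcal R(B,w)=\mathbb E\|e_i\|^2$.

Since tasks and noise are centered, $\mathcal R(B,w)\ge\mathcal R(B,0)$. By (1),
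$$\mathcal R(B,0)=\mathcal R_\star+\operatorname{tr}\big((P-P_\star)G(P-P_\star)\big)\ \ge\ \mathcal R_\star+\gamma\|P^\perp\|_F^2, \tag{3}$$
where $P_\star=SG^{-1}$ and $\mathcal R_\star=\operatorname{tr}(S-SP_\star)\le2\gamma k$. Yüksel et al. prove that $P_t\to P_\star$ when $N=\infty$.

## 3 Unlearning with finitely many tasks

### 3.1 A stream of tasks

Here step $t$ draws $n_t\ge1$ fresh tasks, as in Collins et al. (2022). The batch size $n_t$ and the step size $\eta_t>0$ may be arbitrary functions of the past.

**Theorem 1.** *There is a universal $c>0$ such that the following holds under Assumption 1. Let $\delta\in(0,1)$ and $N\ge1$. Let $r$ be an integer with $\max(m,4k)\le r\le\min(k',cd)$ and $p_r(B_0)>0$, and set*
$$\lambda=c\sqrt\delta\,\min\Big\{p_r(B_0),\ \frac{\sigma}{\bar\sigma}\sqrt{\frac dN}\Big\}.$$
*Call step $t$ admissible if $n_0+\dots+n_t\le N$,*
$$\eta_t\big(\bar\sigma^2+\mathcal R(B_t,w_t)\big)\Big(1+\frac d{mn_t}\Big)\le\frac{c}{\log^9(dN/\delta)}, \tag{4}$$
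*and at least one of the following holds:*

- *(a) $w_t=0$;*
- *(b) $n_t=1$, $\|B_tw_t\|\le\bar\sigma$ and $\|w_t\|^2\le\alpha\gamma r\lambda$.*

*With probability at least $1-\delta$, every iterate preceded only by admissible steps satisfies*
$$p_{\lceil r/2\rceil}(B_t)\ge\lambda .$$
*In particular, at least $r/4$ eigenvalues of $P_t^\perp$ are at least $\lambda$.*

One can take $r\asymp k'$ as soon as $k'\ge C\max(m,k)$. When the risk is $O(\bar\sigma^2)$, condition (4) is the range $\alpha\beta=O(\bar\sigma^{-2})$ of Yüksel et al., up to a logarithmic factor and the usual correction for small batches.

Case (b) covers the unmodified update (2) for as long as the trained head stays bounded. If $r\lambda\ge m$, it allows $\|w_t\|^2\le\alpha\bar\sigma^2$. For comparison, the infinite tasks analysis keeps $\|w_t\|^2=O(\alpha s)$.

The proof follows a simple heuristic. In one step, the mean update lowers the logarithm of a superfluous eigenvalue $p$ by about $\eta\gamma p$. The noise raises it by about $\eta^2\gamma\sigma^2d/(mn)$. Whatever $\eta$ is, the net decrease is $O(p^2n\bar\sigma^2/(\sigma^2d))$. Each task therefore adds at most $O(\bar\sigma^2/(\sigma^2 d))$ to $p^{-2}$. Appendix A makes this rigorous with the potential $\sum_{j\le r}(p_j+\lambda)^{-2}$.

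### 3.2 Adaptation to a new task

**Proposition 1.** *Let $B$ satisfy the conclusion of Theorem 1.*

1. *For every head $w$,*
$$\mathcal R(B,w)-\mathcal R_\star\ \ge\ \frac{\gamma r\lambda^2}4\ \asymp\ \frac{\delta r}m\min\Big\{\bar\sigma^2p_r(B_0)^2,\ \frac{\sigma^2d}N\Big\}.$$
2. *Suppose $r\ge64m$. Let $\hat w$ be the ridge estimator on the features $XB$ of $m$ samples from a new task, with any nonnegative penalty (minimum-norm least squares at penalty zero). Then*
$$\mathbb E\|B\hat w-\theta\|^2\ge\frac{ks}4-\frac{8m\bar\sigma^2\|P\|}{r\lambda}.$$

To read these bounds, fix $\delta$, let $ks\asymp\sigma^2$, and let $k'\ge C\max(m,k)$. Take $\alpha B_0^\top B_0$ equal to a constant multiple of the identity, as in the experiments of Yüksel et al.

By the first bound, a risk of at most $2\mathcal R_\star$ requires
$$N=\Omega(k'd/k).$$
For the second, note that the zero predictor has risk $ks$ and that $\|P_\star\|<1$. With $\|P\|=O(1)$, ridge finetuning cannot reach even $ks/8$ unless
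$$N=\Omega(k'^2d/m^2).$$
For $k'=d$, these are $\Omega(d^2/k)$ and $\Omega(d^3/m^2)$. Both conclusions persist at the smaller scale $p_r(B_0)\asymp1/m$ of the main theorem of Yüksel et al., provided $k'\ge Ckm^2$.

### 3.3 A fixed training set

Now every step uses the same $N$ tasks and samples, with a zero head and a constant step size. We also allow weight decay, which subtracts $\eta\gamma\mu N^{-1/2}B_t$ in (2). The case $\mu=0$ is plain FO-ANIL.

Let $M$ be a square matrix with no eigenvalue on the imaginary axis. Let $d_+(M)$ count its eigenvalues with positive real part, and define the decreasing limit
$$\mathrm{Ric}(M)=\lim_{\tau\to\infty}Q_M(\tau)^{-1},\qquad Q_M(\tau)=2\int_0^\tau e^{-uM^\top}e^{-uM}\,du .$$
This matrix is positive semidefinite, has rank $d_+(M)$, and solves $MH+HM^\top=2H^2$ (Appendix C.1).

With $e_\star$ the error at $P=P_\star$ and $w=0$, put
$$\vartheta^2=\frac{\mathbb E\big[(\sigma^2+\|e_\star\|^2)\|y^{\rm in}\|^2\big]}{m\bar\sigma^4}\in\big[\sigma^2/\bar\sigma^2,\ C\big].$$
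We write $Y_{t,N}\leadsto Y$ if $\lim_{N\to\infty}\limsup_{t\to\infty}\|Y_{t,N}-Y\|=0$.

**Theorem 2.** *Under Assumption 1, let $B_0$ have rank $k'$, let $B_\star^\top B_0$ have rank $k$, and let $\|P_0\|\le1$, $\eta\le c/\bar\sigma^2$ and $\mu\ge0$. Keep all parameters fixed as $N\to\infty$.*

*The runs can be coupled with a $(d-k)\times(d-k)$ matrix $\Gamma$ of i.i.d. $\mathcal N(0,1)$ entries, and with a variable $\zeta\ge0$ satisfying $\mathbb E\zeta\le C\gamma k(d+\mu^2)$, so that the following holds almost surely. If $k'=k$, then*
$$N\big(\mathcal R(B_t,0)-\mathcal R_\star\big)\leadsto\zeta .$$
*If $k'=d$, then with $M=\vartheta\Gamma-\mu I$:*

1. *$\sqrt N P_t^\perp\leadsto\mathrm{Ric}(M)$ and $N(\mathcal R(B_t,0)-\mathcal R_\star)\leadsto\zeta+\gamma\|\mathrm{Ric}(M)\|_F^2$.*
2. *$\sqrt NP_t^\perp\succeq\mathrm{Ric}(M)-o(1)I$, uniformly over all $t\ge0$.*
3. *For large $N$, exactly $k+d_+(M)$ singular values of $B_t$ stay bounded away from zero as $t\to\infty$. The others vanish exponentially fast.*
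4. *For large $N$, if $d_+(M)\ge2$, then $B_t$ does not converge.*

The second property shows that early stopping cannot reduce the residual. The circular law gives its size.

**Proposition 2.** *As $d'=d-k\to\infty$, in probability,*
$$\frac{d_+(\Gamma)}{d'}\to\frac12,\qquad\frac{\operatorname{tr}\mathrm{Ric}(\Gamma)}{d'^{3/2}}\to\frac2{3\pi},\qquad\frac18-o(1)\le\frac{\|\mathrm{Ric}(\Gamma)\|_F^2}{d'^2}\le\frac14+o(1).$$
*Moreover, let $\mu=b\vartheta\sqrt{d'}$ with $b$ fixed. If $b>1$, then $d_+(M)=0$ with probability tending to one. If $b<1$, then $d_+(M)/d'$ has a positive limit.*

Note that $\mathrm{Ric}(\vartheta\Gamma)=\vartheta\,\mathrm{Ric}(\Gamma)$. Plain FO-ANIL therefore keeps about half of the complement, and pays an additional risk of order $\gamma\vartheta^2d'^2/N$. Weight decay just above the threshold restores rank $k$ and the rate $O(\gamma kd/N)$.

## 4 Discussion

**Infinite tasks model.** Yüksel et al. obtain rank $k$ and a risk independent of the width. Neither conclusion extends to finite $N$. Their bound $\|P_t^\perp\|=O(1/(\eta\gamma t))$ holds at $N=\infty$, and our results locate the level at which this decay stops. The width that their theorem lets the learner ignore returns as a factor $k'/k$ in the number of tasks.

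**Overparametrized matrix sensing.** The closest rate is due to Zhuo et al. (2021). They prove an *upper* bound $\tilde O(k'd\sigma^2/n)$ on the squared error of factorized gradient descent with $n$ measurements and overspecified rank $k'$. Xu and Du (2023) and Xiong et al. (2024) prove that overparametrization slows convergence in noiseless problems. Theorem 1 instead bounds the amount of *data* from below, for a target of rank $k$ and uniformly over schedules.

**Learning a preconditioner.** With a zero head, adaptation is one gradient step preconditioned by $P$. Wu et al. (2024) and Lu et al. (2025) study how many tasks are needed to learn such a preconditioner, and the scale $d^2$ is central in the latter work. In both, the preconditioner enters linearly, so there is no factorization and no unlearning.

For a minimizer of an empirical loss over positive semidefinite matrices, boundary asymptotics (Self and Liang, 1987) suggest a residual equal to the positive part of a symmetric Gaussian matrix. FO-ANIL is not a gradient method on its training set. This is why a non-symmetric matrix appears in Theorem 2, and why the weights keep moving.

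**Borrowed ideas.** The expansion of low-dimensional volumes by isotropic multiplicative noise is familiar from products of random matrices (Newman, 1986). Linearizing a Riccati equation by inversion is classical, and Fukumizu (1998) used Riccati equations for linear networks. The cone argument in Appendix C.3 is the standard one for the robustness of exponential dichotomies (Coppel, 1978).

**Limitations.** Theorem 1 covers a trained head only with one task per step and while the head stays bounded. We do not prove that it stays bounded, nor a matching upper bound for streams. The theorem is also weak for very small initializations, where there is little to unlearn. Theorem 2 assumes a zero head and $k'\in\{k,d\}$, and takes $N\to\infty$ at fixed $d$. A non-asymptotic version for fixed training sets remains open.

## 5 Conclusion

With finitely many tasks, FO-ANIL unlearns the orthogonal complement only down to scale $\sqrt{d/N}$. This residual is small in each direction, but it occupies so many directions that it dominates the additional risk of a wide network. At the usual initialization scales, guarantees independent of the width require a change to the algorithm. In the setting of Theorem 2, a small weight decay is enough.

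## A Proof of Theorem 1

### A.1 Tools

Let $Y$ be a polynomial of degree at most $j$ in independent Gaussian variables. We use two published facts about it.

- *Hypercontractivity* (de la Peña and Giné, 1999, §3.2). If $Y$ takes values in a normed space and $p\ge2$, then $(\mathbb E\|Y\|^p)^{1/p}\le C_j\,p^{j/2}(\mathbb E\|Y\|^2)^{1/2}$.
- *Anti-concentration* (Carbery and Wright, 2001). If $Y$ is real, nonnegative and nonzero, then $\mathbb P(Y\le u\,\mathbb EY)\le Cj\,u^{1/j}$.

For two polynomials of bounded degree with values in Euclidean spaces, they give
$$\mathbb E\big[\|Y\|^2\|Y'\|^2\big]\asymp\mathbb E\|Y\|^2\;\mathbb E\|Y'\|^2. \tag{5}$$
The upper bound follows from Cauchy–Schwarz and holds for any norms. For the lower bound, both squared norms exceed a constant multiple of their means with probability at least $1/2$.

We also use Theorem I of Tropp (2015). For independent centered matrices $Y_i$ with dimensions at most $d$,
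$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|^2\Big)^{1/2}\lesssim\sqrt{v\log(2d)}+\log(2d)\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}, \tag{6}$$
where $v=\max\{\|\sum_i\mathbb EY_iY_i^\top\|,\|\sum_i\mathbb EY_i^\top Y_i\|\}$.

### A.2 One step

Define $\Psi(B)=\sum_{j\le r}(p_j(B)+\lambda)^{-2}$. The constants below do not depend on the constant $c\le1$ of the theorem, which is taken small enough.

**Lemma 1.** *Condition on the past, and suppose the next step is admissible with batch size $n$. There is an event $\mathcal G$ of probability at least $1-\delta/(2N)$ such that*
$$\mathbb E[\Psi(B^+)\mathbf 1_{\mathcal G}]\le\Psi(B)+C\,\frac{\bar\sigma^2}{\sigma^2}\,\frac{rn}d .$$

*Proof.* Write $\mathcal R=\mathcal R(B,w)$ and
$$\rho=\sigma^2+\mathcal R,\qquad\chi=\frac{\eta\rho d}{mn},\qquad\ell=\log\frac{dN}\delta,\qquad\varepsilon=\frac c{\ell^9}.$$
By (4), each of $\eta(\bar\sigma^2+\mathcal R)$, $\chi$ and $\eta\gamma d/n$ is at most $\varepsilon$.

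Let $O\in\mathbb R^{k'\times r}$ contain the top $r$ right singular vectors of $B$. Set $D=\mathrm{diag}(p_1,\dots,p_r)$, $A=(D+\lambda I)^{-1}$, and
$$W=\sqrt\alpha\,BOA^{1/2},\qquad h_i=\frac{A^{1/2}O^\top w_i}{\sqrt\alpha}=\frac{A^{1/2}O^\top w}{\sqrt\alpha}+W^\top g_i,\qquad F=\frac\eta n\sum_i\xi_ih_i^\top .$$
We omit the index $i$ for a generic task. The definitions give
$$W^\top W+\lambda A=I,\qquad PW=WD,\qquad\sqrt\alpha\,B^+OA^{1/2}=W+F.$$
They also give
$$AW^\top e=AW^\top\theta-DAh,\qquad\|DA\|\le1. \tag{7}$$
The matrix $F$ is a Gaussian polynomial of degree at most $8$. Let $\mathcal G=\{\|F\|\le1/5\}$.

**Expansion of the potential.** Put $Z=W^\top F+F^\top W+F^\top F$. Then
$$\alpha O^\top B^{+\top}B^+O+\lambda I=A^{-1/2}(I+Z)A^{-1/2}.$$
For symmetric $H$, one has $\operatorname{tr}(AHAH)\le\operatorname{tr}(A^2H^2)$. Together with Cauchy interlacing, this yields $\Psi(B^+)\le\operatorname{tr}(A^2(I+Z)^{-2})$.

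On $\mathcal G$ we have $\|Z\|\le1/2$. The polynomial $1-2x+8x^2$ is positive on $\mathbb R$ and dominates $(1+x)^{-2}$ for $x\ge-1/2$. Hence $\Psi(B^+)\mathbf 1_{\mathcal G}\le\operatorname{tr}(A^2(I-2Z+8Z^2))$ holds always. Since $\Psi(B)=\operatorname{tr}A^2$,
$$\begin{aligned}\mathbb E[\Psi(B^+)\mathbf 1_{\mathcal G}]-\Psi(B)\le{}&-4\,\mathbb E\operatorname{tr}(A^2W^\top F)-2\,\mathbb E\|FA\|_F^2\\&+24\,\mathbb E\big[\|W^\top FA\|_F^2+\|AW^\top F\|_F^2+\|F^\top FA\|_F^2\big].\end{aligned} \tag{8}$$

**Moments.** Let $u=\mathbb E\|AW^\top\theta\|^2$ and $q=\mathbb E\|Ah\|^2$. By (1), $\mathrm{Cov}(g)\succeq\gamma I$. Since $\|Bw\|\le\bar\sigma$ and $r\ge m$, it also gives $\mathbb E\|W^\top g\|^2\le6\gamma r$. The deterministic term of $h$ has squared norm at most $\|w\|^2/(\alpha\lambda)\le\gamma r$. With (7), we obtain
$$\mathbb E\|h\|^2\lesssim\gamma r,\qquad q\ge\gamma\|WA\|_F^2,\qquad\mathbb E\|AW^\top e\|^2\lesssim u+\gamma r. \tag{9}$$
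Applying (1) conditionally on $e$ then gives $\|\mathbb E\xi\xi^\top\|\le3\rho$ and
$$\mathbb E\|\xi\|^2\asymp\frac{\rho d}m,\qquad\mathbb E\|W^\top\xi\|^2\lesssim\frac{\rho r}m,\qquad\mathbb E\|AW^\top\xi\|^2\lesssim u+\gamma r+\frac{\rho q}{m\gamma}. \tag{10}$$
In case (a), we also have $\|\mathbb Ehh^\top\|\le\|G\|\le3\bar\sigma^2$.

**The step is small.** In case (b), equations (5), (9) and (10) give $\mathbb E\|F\|^2\lesssim\eta^2\rho d\gamma r/m\le\varepsilon^2$.

In case (a), $\|\mathbb EF\|\le\eta\sqrt{3\bar\sigma^2\mathcal R}\lesssim\varepsilon$. We apply (6) to $F-\mathbb EF$. By (5), $v\lesssim\eta^2\rho\bar\sigma^2d/(mn)\le\varepsilon^2$. Hypercontractivity with $p=2\ell$ bounds the $L^2$ norm of the largest summand by
$$C\ell^4(\eta/n)\sqrt{\rho d\gamma r/m}\lesssim\ell^4\varepsilon .$$

Thus $(\mathbb E\|F\|^2)^{1/2}\lesssim\ell^5\varepsilon$ in both cases. Hypercontractivity and Markov's inequality give
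$$\mathbb P(\mathcal G^c)\le(C\ell^9\varepsilon)^{2\ell}\le\delta/(2N).$$
The upper bound in (5) also gives
$$24\,\mathbb E\|F^\top FA\|_F^2\le C\,\mathbb E\|F\|^2\;\mathbb E\|FA\|_F^2\le\mathbb E\|FA\|_F^2. \tag{11}$$

**First-order term.** We have $\mathbb E\theta=0$ and $\mathbb E[g\mid\theta]=\theta-Bw$, so $\mathbb E\langle AW^\top\theta,Ah\rangle=u$. By (7), (9) and Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(A^2W^\top F)=\eta\,\mathbb E\langle AW^\top e,Ah\rangle\ge\eta u-C\eta\sqrt{\gamma rq}. \tag{12}$$

**Second-order terms.** For fixed matrices $K,K'$, independence of the tasks gives
$$\mathbb E\|KFK'\|_F^2=\eta^2\Big(1-\frac1n\Big)\big\|K\,\mathbb E[eh^\top]K'\big\|_F^2+\frac{\eta^2}n\mathbb E\big[\|K\xi\|^2\|K'^\top h\|^2\big]. \tag{13}$$
By (5) and (10), there is a universal $c_1>0$ with
$$\mathbb E\|FA\|_F^2\ge c_1\eta\chi q. \tag{14}$$

Now take $(K,K')=(W^\top,A)$ or $(AW^\top,I)$. By (5), (9) and (10), the last term of (13) is at most
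$$C\eta\chi q\,r/d+C\varepsilon\eta(u+\gamma r).$$

The first term of (13) vanishes in case (b). In case (a),
$$\mathbb E[eh^\top]=(S-PG)W=\big(I-(1+1/m)P\big)SW-\gamma WD .$$
Jensen's inequality gives $\|(I-P)S^{1/2}\|_F^2\le\mathcal R$, and $\|S^{1/2}WA\|_F^2=u$. Therefore
$$\|W^\top\mathbb E[eh^\top]A\|_F^2\lesssim(\bar\sigma^2+\mathcal R)u+\gamma^2r .$$
By Cauchy–Schwarz,
$$\|AW^\top\mathbb E[eh^\top]\|_F^2\le\|\mathbb Ehh^\top\|\;\mathbb E\|AW^\top e\|^2\lesssim\bar\sigma^2(u+\gamma r).$$
In both cases we conclude that
$$\mathbb E\|W^\top FA\|_F^2+\mathbb E\|AW^\top F\|_F^2\lesssim\eta\chi q\,r/d+\varepsilon\eta(u+\gamma r). \tag{15}$$

**Combining the bounds.** Insert (11), (12), (14) and (15) into (8). Since $r/d\le c$ and $\varepsilon\le c$, its right side is at most
$$C\eta\sqrt{\gamma rq}-\tfrac12c_1\eta\chi q+C\eta\gamma r .$$
Maximize over $q$ and use $\chi\le1$. The result is at most
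$$\frac{C\eta\gamma r}\chi=\frac{C\bar\sigma^2rn}{\rho d}\le\frac{C\bar\sigma^2rn}{\sigma^2d}.\qquad\square$$

### A.3 All steps

Let $T\le N$ be the index of the first inadmissible step, and let $N_t=\sum_{j<t}n_j$. By Lemma 1,
$$\Big(\Psi(B_{t\wedge T})+\frac{C\bar\sigma^2r}{\sigma^2d}(N-N_{t\wedge T})\Big)\prod_{j<t\wedge T}\mathbf 1_{\mathcal G_j}$$
is a nonnegative supermartingale. By the choice of $\lambda$, its initial value is at most $Cc^2\delta r/\lambda^2$. Ville's maximal inequality shows that it stays below $r/(8\lambda^2)$ with probability at least $1-\delta/2$. All the events $\mathcal G_j$ with $j<T$ hold with probability at least $1-\delta/2$.

On the intersection, $\Psi(B_t)<r/(8\lambda^2)$ for every $t\le T$. Each $j\le r$ with $p_j(B_t)<\lambda$ contributes more than $1/(4\lambda^2)$, so there are fewer than $r/2$ such indices. By interlacing, $P_t^\perp$ has at least $r/2-k\ge r/4$ eigenvalues of size at least $\lambda$. $\square$

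## B Proof of Proposition 1

The first claim follows from (3).

For the second, let $j=\lceil r/2\rceil\ge32m$. Then $P\succeq\lambda\Pi$ for an orthogonal projection $\Pi$ of rank $j$. The least singular value of an $m\times j$ standard Gaussian matrix is at least $\sqrt j-\sqrt m-a$ with probability at least $1-2e^{-a^2/2}$ (Vershynin, 2010, Corollary 5.35).

Take $a=0.32\sqrt j$. Then $\sqrt m+a\le\sqrt j/2$ and $2e^{-a^2/2}\le1/2$. Hence $XPX^\top\succeq(r\lambda/8)I$ on an event of probability at least $1/2$, which is independent of $\theta$. On this event, for every penalty,
$$\|B\hat w\|^2\le\|P\|\;y^\top(XPX^\top)^{-1}y\le\frac{8\|P\|\|y\|^2}{r\lambda}.$$
Integrate $\|B\hat w-\theta\|^2\ge\|\theta\|^2/2-\|B\hat w\|^2$ over the event. The claim follows from $\mathbb E\|\theta\|^2=ks$ and $\mathbb E\|y\|^2=m\bar\sigma^2$. $\square$

## C Proof of Theorem 2

Blocks $1$ and $2$ refer to $B_\star$ and $B_{\star,\perp}$. Put $\gamma_\star=(1+1/m)s+\gamma$ and $p_\star=s/\gamma_\star$, so that $P_\star=\mathrm{diag}(p_\star I,0)$. In this appendix, $\varepsilon=N^{-1/2}$.

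### C.1 Preliminaries

**The Riccati limit.** Let $E_+$ and $E_-$ be the real invariant subspaces of $M$ for the right and left half-planes. Let $V$ be an orthonormal basis of $E_+$, and set $M_+=V^\top MV$.

The increasing function $\tau\mapsto v^\top Q_M(\tau)v$ is bounded exactly when $v\in E_+$. In the formula
$$y^\top Q^{-1}y=\max_v\,(2v^\top y-v^\top Qv), \tag{16}$$
the maximizers for $Q=Q_M(\tau)$ stay bounded as $\tau\to\infty$, and their limit points lie in $E_+$. Hence
$$\mathrm{Ric}(M)=V\,Q_{M_+}(\infty)^{-1}V^\top . \tag{17}$$
The matrix $Q=Q_{M_+}(\infty)$ satisfies $M_+^\top Q+QM_+=2I$. This gives the rank and the equation stated in Section 3.3.

**Fluctuations of the data.** The update is $B^+=(I+\eta\mathcal A)B$, where
$$\mathcal A=S-PG+\varepsilon\Delta_N(P),\qquad\Delta_N(P)=\varepsilon\sum_{i\le N}\big(\xi_ig_i^\top-S+PG\big)-\gamma\mu I .$$
The map $\Delta_N$ is affine in $P$. By the central limit theorem, its coefficients converge in law to those of a Gaussian affine map. By Skorokhod's theorem, we may assume that they converge almost surely. Let $\Delta$ be the value of the limit at $P_\star$.

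At $P_\star$, the vector $y^{\rm in}$ and the outer residual are independent of $X^{\rm in}B_{\star,\perp}$ and $X^{\rm out}B_{\star,\perp}$. The entries of $(\xi g^\top)_{22}$ are thus uncorrelated, with variance $\gamma^2\vartheta^2$. Therefore $\Delta_{22}=\gamma M$, with $M$ as in the theorem. The stated range of $\vartheta^2$ follows from (5) and $\mathcal R_\star\le ks$.

Define
$$\zeta=\frac{\|\mathrm{Sym}\,\Delta_{11}\|_F^2}{\gamma_\star}+\frac{\gamma_\star+\gamma}{\gamma_\star^2}\|\Delta_{21}\|_F^2\ \le\ \frac2{\gamma_\star}\|\Delta B_\star\|_F^2 .$$
At $P_\star$ we have $\mathbb E\|\xi\|^2\lesssim\gamma d$ and $\mathbb E\|B_\star^\top g\|^2=k\gamma_\star$. So (5) gives $\mathbb E\zeta\lesssim\gamma k(d+\mu^2)$.

**The case $\varepsilon=0$.** Here $P_t\to P_\star$. This is the zero head case of the theorem of Yüksel et al., and we include a proof for $\|P_0\|\le1$.

Let $U_1,U_2$ be the blocks of $\sqrt\alpha B$, and let $H=\gamma_\star U_1^\top U_1+\gamma U_2^\top U_2$. Then
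$$U_1^+=U_1\big((1+\eta s)I-\eta H\big),\qquad U_2^+=U_2(I-\eta H).$$
While $\eta\|H\|<1$, it follows that
$$P_{11}^+\preceq(1+\eta s)\big((1+\eta s)P_{11}-\eta\gamma_\star P_{11}^2\big),\qquad P_{22}^+\preceq P_{22}-\eta\gamma P_{22}^2 .$$
For $\eta\le c/\bar\sigma^2$, induction gives $\|P_{11}\|\le3$ and $\|P_{22}\|\le1$, and then $P_{22}\to0$. The ranks of $U_1$ and $B$ are preserved.

Each singular value $a>0$ of $U_1$ consequently obeys $a^+=(1+o(1))f(a)$, where $f(a)=a(1+\eta s-\eta\gamma_\star a^2)$. The function $f$ is increasing on $[0,\sqrt3]$, and $f(a)/a$ decreases strictly through $1$ at $\sqrt{p_\star}$. Hence $a^2\to p_\star$.

### C.2 Reduction to a linear recursion

Fix an outcome for which $\Delta_N$ converges and $M$ has no eigenvalue on the imaginary axis. From now on, constants may depend on this outcome and on the parameters, but not on $N$ or $t$.

Near $P_\star$, write
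$$P=L\begin{pmatrix}\Lambda&0\\0&R\end{pmatrix}L^\top,\qquad L=\begin{pmatrix}I&0\\Y&I\end{pmatrix},\qquad x=(\Lambda-p_\star I,\ Y).$$
Thus $P^\perp=R+Y\Lambda Y^\top$. We have $R=0$ if $k'=k$, and $R\succ0$ if $k'=d$. Direct multiplication gives
$$L^{-1}\mathcal AL=\begin{pmatrix}sI-\Lambda(\gamma_\star I+\gamma Y^\top Y)&-\gamma\Lambda Y^\top\\-sY-\gamma RY&-\gamma R\end{pmatrix}+\varepsilon L^{-1}\Delta_N(P)L. \tag{18}$$
Let $T=I+\eta L^{-1}\mathcal AL$, so that $L^{-1}P^+L^{-\top}=T\,\mathrm{diag}(\Lambda,R)\,T^\top$.

**The variables $x$.** The blocks of this identity give
$$\Lambda^+=T_{11}\Lambda T_{11}^\top+T_{12}RT_{12}^\top,\qquad Y^+=Y+(T_{21}\Lambda T_{11}^\top+T_{22}RT_{12}^\top)(\Lambda^+)^{-1}.$$
Up to errors $o(\varepsilon)+O\big((\|x\|+\varepsilon)(\|x\|+\|R\|+\varepsilon)\big)$, this reads
$$x_1^+=(1-2\eta s)x_1+2\eta\varepsilon p_\star\mathrm{Sym}\,\Delta_{11},\qquad x_2^+=(1-\eta s)x_2+\eta\varepsilon\Delta_{21}. \tag{19}$$
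In a small fixed neighborhood of $P_\star$, it follows that
$$\|x^+\|\le(1-\eta s/2)\|x\|+C\varepsilon. \tag{20}$$

**The variable $R$.** Suppose $k'=d$, and let $K=T^{-1}$. Since $R^{-1}=(P^{-1})_{22}$,
$$(R^+)^{-1}=K_{22}^\top R^{-1}K_{22}+K_{12}^\top\Lambda^{-1}K_{12}.$$
By (18), $K_{12}=O(\|x\|+\varepsilon)$. Moreover, $K_{22}^{-1}=T_{22}-T_{21}T_{11}^{-1}T_{12}$ can be written as $J(I-\eta\gamma R)$, with
$$J=I+\eta\gamma\varepsilon M+o(\varepsilon)+O\big(\varepsilon\|R\|+(\|x\|+\varepsilon)^2\big).$$
Expanding $R^{-1}(I-\eta\gamma R)^{-2}$ yields
$$(R^+)^{-1}=J^{-\top}\big(R^{-1}+2\eta\gamma I+\mathcal E\big)J^{-1},\qquad0\preceq\mathcal E=O(\|R\|+\|x\|^2+\varepsilon^2). \tag{21}$$
In particular,
$$\|R^+\|\le\frac{1+C(\varepsilon+\|x\|^2)}{1+2\eta\gamma\|R\|}\,\|R\|. \tag{22}$$

**Trapping.** By (20) and (22), the set $\{\|x\|,\|R\|\le a_0\}$ is invariant for a small fixed $a_0$ and all large $N$. By the case $\varepsilon=0$ and continuity, the iterates lie in it from a time $t_0$ independent of $N$. Thereafter $\|x_t\|\le C(\varepsilon+e^{-ct})$.

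Let $k'=d$ and $t_1=\lceil\varepsilon^{-1/2}\rceil$. Continuity gives $P_t\succeq cI$ for $t\le t_0$. On $[t_0,t_1]$ we have $\sum_t\|J_t-I\|\le C$, so (21) implies $R_t\succeq c\sqrt\varepsilon I$ and $\|R_{t_1}\|\le C\sqrt\varepsilon$. In particular,
$$P_t^\perp\succeq c\sqrt\varepsilon\,I\qquad(t\le t_1). \tag{23}$$
By (22), the bound $\|R_t\|\le C\sqrt\varepsilon$ persists for $t\ge t_1$. For both widths, (19) now gives
$$x_t/\varepsilon\leadsto\big(\mathrm{Sym}\,\Delta_{11}/\gamma_\star,\ \Delta_{21}/s\big). \tag{24}$$
For $k'=k$, inserting (24) into (3) proves the claim.

### C.3 The residual at full width

Set $\kappa=\eta\gamma\varepsilon$ and $Q_t=\varepsilon R_t^{-1}$. Uniformly over $t\ge t_1$, we have $J_t=I+\kappa(M+o(1))$. Also $Q_{t_1}=o(1)$. With $\Phi_{j,t}=J_j^{-1}\cdots J_{t-1}^{-1}$, equation (21) unrolls to
$$Q_t=\Phi_{t_1,t}^\top Q_{t_1}\Phi_{t_1,t}+2\kappa\sum_{j=t_1}^{t-1}\Phi_{j,t}^\top(I+o(1))\Phi_{j,t}. \tag{25}$$
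For each fixed $\tau$, uniformly over $\kappa(t-j)\le\tau$,
$$\Phi_{j,t}=e^{-\kappa(t-j)M}+o(1). \tag{26}$$

**Upper bound.** Keep only the terms of (25) covered by (26). For $t\ge t_1+\tau/\kappa$, this gives
$$R_t/\varepsilon\preceq Q_M(\tau)^{-1}+o(1)I. \tag{27}$$

**Invariant cones.** Choose an inner product, with norm $|\cdot|$, in which $E_+\perp E_-$ and $\pm\langle Mv,v\rangle\ge2b|v|^2$ on $E_\pm$, for some $b>0$. Write $v=v_++v_-$. Then
$$|(J_tv)_+|\ge(1+2b\kappa)|v_+|-o(\kappa)|v|,\qquad|(J_tv)_-|\le(1-2b\kappa)|v_-|+o(\kappa)|v|.$$
Fix $a\in(0,1]$. For large $N$, each $J_t$ preserves the cone $\{|v_-|\le a|v_+|\}$ and multiplies $|v_+|$ by at least $1+b\kappa$ on it. The same holds for $J_t^{-1}$ with $+$ and $-$ exchanged.

**Lower bound.** Let $E_t=J_{t-1}\cdots J_{t_1}E_+$. Since $a$ is arbitrary, $E_t$ has an orthonormal basis $V_t=V+o(1)$, uniformly in $t$. The expansion in the cone gives
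$$\|\Phi_{j,t}V_t\|\le C(1+b\kappa)^{-(t-j)}.$$
Use (26) for the recent terms of (25) and this bound for the others. Letting $\tau\to\infty$ after $N\to\infty$, we get
$$V_t^\top Q_tV_t\preceq Q_{M_+}(\infty)+o(1)I$$
uniformly over $t\ge t_1$. Restrict the maximum in (16) to $E_t$ and use (17). This yields
$$R_t/\varepsilon\succeq V_t(V_t^\top Q_tV_t)^{-1}V_t^\top\succeq\mathrm{Ric}(M)-o(1)I. \tag{28}$$

**The four properties.** For $t\ge t_1$ we have $0\preceq P_t^\perp-R_t=O(\varepsilon^2)$. Equations (27) and (28) give $P_t^\perp/\varepsilon\leadsto\mathrm{Ric}(M)$. With (3) and (24), this proves Property 1. Property 2 follows from (23) and (28).

By (28), $d_+(M)$ eigenvalues of $R_t$ stay bounded below. By the cone property of $J_t^{-1}$, the term $j=t_1$ of (25) grows exponentially on $E_-$. The other eigenvalues of $R_t$ therefore vanish exponentially fast. Since $L$, $\Lambda$ and their inverses are bounded, Property 3 follows.

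Finally, suppose that $B_t$ converges for infinitely many $N$. At each limit $\mathcal AP=0$, and (18) gives $(M-R/\varepsilon+o(1))R/\varepsilon=0$. Letting $N\to\infty$ yields $(M-\mathrm{Ric}(M))\mathrm{Ric}(M)=0$, so $M_+$ is symmetric. If $d_+(M)\ge2$, then $\Gamma$ has two orthogonal real eigenvectors. This event has probability zero: the eigenvalues are almost surely simple, and the inner product of two eigenvectors is locally a nonzero analytic function of $\Gamma$. This proves Property 4. $\square$

## D Proof of Proposition 2

Take $M=\Gamma$, with eigenvalues $z_j$, and let $H=Q_{M_+}(\infty)^{-1}$. The Riccati equation says that $H^{-1/2}M_+H^{1/2}$ has symmetric part $H$. In a complex Schur basis of that matrix, the diagonal entries of $H$ are thus the real parts of the eigenvalues of $M_+$. Hence
$$\operatorname{tr}\mathrm{Ric}(\Gamma)=\sum_j(\mathrm{Re}\,z_j)_+,\qquad\|\mathrm{Ric}(\Gamma)\|_F^2\ge\sum_j(\mathrm{Re}\,z_j)_+^2 .$$

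By the circular law (Tao and Vu, 2010), the empirical law of the $z_j/\sqrt{d'}$ converges to the uniform law on the unit disk. Also $\max_j|z_j|/\sqrt{d'}\to1$ (Bai and Yin, 1986). Under the uniform law, the functions $\mathbf 1\{\mathrm{Re}\,z>0\}$, $(\mathrm{Re}\,z)_+$ and $(\mathrm{Re}\,z)_+^2$ have means $1/2$, $2/(3\pi)$ and $1/8$. This proves the two limits and the lower bound. It also proves the weight decay threshold, since $d_+(\vartheta\Gamma-\mu I)$ counts the $z_j$ with $\mathrm{Re}\,z_j>b\sqrt{d'}$.

For the upper bound, take the trace of the Riccati equation:
$$\|\mathrm{Ric}(\Gamma)\|_F^2=\langle\mathrm{Ric}(\Gamma),\mathrm{Sym}\,\Gamma\rangle\le\|\mathrm{Ric}(\Gamma)\|_F\,\|(\mathrm{Sym}\,\Gamma)_+\|_F ,$$
where $(\cdot)_+$ now denotes the positive part of a symmetric matrix. By Wigner's semicircle law, $\|(\mathrm{Sym}\,\Gamma)_+\|_F^2/d'^2\to1/4$. $\square$
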